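# A short proof of the strong consistency of the simulated Bayesian estimator for the Ornstein-Uhlenbeck process, with the corrected rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohatsu-Higa et al. [4] consider the Bayesian estimator of a $C^1$ function $f$ of the drift parameter of a stationary Ornstein-Uhlenbeck process, and its approximation by Euler-Maruyama simulation and kernel smoothing. Their main theorem states that, under a tuning condition, the two estimators are almost surely within $O(1/\sqrt N)$ of each other and of the true value $f(\theta_0)$, where $N$ is the number of data. We give a short direct argument under a weaker tuning condition. It proves the bound between the estimators as stated, and the two bounds involving $f(\theta_0)$ in probability. It also shows that the almost sure form of these two bounds is false whenever $f'(\theta_0)\neq0$. In that case the exact almost sure rate is $\sqrt{\ln\ln N/N}$, and we find the constant.

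## 1 Introduction

The Bayesian estimator in a Markovian model is a ratio of two integrals of the likelihood. When the transition density is not available, it can be replaced by a kernel estimate built from simulated paths. One then has to decide how the number $m$ of time steps, the number $n$ of paths and the bandwidth $h$ should depend on the number $N$ of data.

For maximum likelihood estimation, this method was studied by Fermanian et al. [2] and Kristensen et al. [5]. Kohatsu-Higa et al. [3] treat the Bayesian estimator, and in [4] they apply their theory to the Ornstein-Uhlenbeck process (OU process)

$$dX_t=-\theta X_t\,dt+dW_t .$$

Write $E_N[f]$ and $\hat E_N[f]$ for the exact and the simulated posterior expectation of $f\in C^1$. Theorem 3 of [4] asserts that, under an explicit tuning condition, there are finite random variables $\Xi_1,\Xi_2$ with

$$|E_N[f]-f(\theta_0)|\le\frac{\Xi_1}{\sqrt N},\qquad |\hat E_N[f]-f(\theta_0)|\le\frac{\Xi_2}{\sqrt N}\qquad a.s.,\tag{1}$$

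$$|E_N[f]-\hat E_N[f]|\le\frac{\Xi_1+\Xi_2}{\sqrt N}\qquad a.s.\tag{2}$$

This statement needs a correction. **With $\Xi_1,\Xi_2$ independent of $N$, the inequalities (1) are false, already for $f(\theta)=\theta$.** Under the hypotheses of [4], and in fact under weaker tuning, we prove the following.

- The inequality (2) holds as stated. So does (1) when $\theta_0$ is replaced by the maximum likelihood estimator.
- The inequalities (1) hold when $\Xi_1,\Xi_2$ are read as sequences that are bounded in probability.
- Almost surely, both errors in (1) are $O(\sqrt{\ln\ln N/N})$, and this order is exact if $f'(\theta_0)\ne0$.

The argument in [4] takes two general theorems from [3] and verifies their hypotheses. These include a mixing rate, two identifiability conditions, twelfth moments, and a series of Borel-Cantelli conditions which control the derivative of the simulated log-likelihood. Our simplification is that this derivative is never needed. A bounded error in the log-likelihood changes the posterior density by a bounded factor, so it preserves concentration at the scale $1/\sqrt N$. The required bound follows from the formula for the variance of a sample mean. We use no result of [3] or [4]. Apart from the ergodic theorem and elementary probability, we quote only the law of the iterated logarithm of Stout [8], and it plays no part in the proof of (2).

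Several ingredients have earlier sources. Expanding the posterior around the maximum likelihood estimator is the classical Laplace method; for Markov processes see Borwanker et al. [1]. The stability of posteriors under perturbations of the log-likelihood is studied in Lie et al. [6] and Sprungk [7]. From [4] we keep the averaged density, the comparison of its score with the exact score, and the truncation of the data at the level $\sqrt{c_2\ln N}$. Bounding a supremum by the integral of a derivative is a standard device, which Lemma 3 of [4] applies to Wiener integrals.

Section 2 contains the notation and a general theorem under three pathwise conditions. Section 3 verifies these conditions for the OU process and ends with the main result, Theorem 2. Section 4 collects two elementary facts about the Euler-Maruyama mean and variance.

## 2 Framework and General Theorem

### 2.1 Framework

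Fix $\Delta>0$ and $\Theta=[\alpha,\beta]$, where $0<\alpha<\theta_0<\beta$. For functions of $\theta$, a prime denotes the derivative in $\theta$. Set

$$a(\theta)=e^{-\theta\Delta},\qquad v(\theta)=\frac{1-a(\theta)^2}{2\theta},\qquad q(y,z;a,v)=\frac1{\sqrt{2\pi v}}\,e^{-\frac{(z-ay)^2}{2v}} .$$

Over the time $\Delta$, the OU process has the transition density $p_\theta(y,z)=q(y,z;a(\theta),v(\theta))$. Its invariant density is $\mu_\theta(y)=\sqrt{\theta/\pi}\,e^{-\theta y^2}$.

**(i). (Observation process)** Put $a_0=a(\theta_0)$ and $v_0=v(\theta_0)$. The variable $Y_0$ has the density $\mu_{\theta_0}$, and

$$Y_j=a_0Y_{j-1}+\sqrt{v_0}\,\xi_j,\qquad j\ge1,$$

where the $\xi_j$ are i.i.d. $N(0,1)$ and independent of $Y_0$. This sequence is stationary and Gaussian with covariances tending to zero, hence ergodic.

**(ii). (Approximating process)** Put $r=1-\theta\Delta/m$. Started at $y$, the Euler-Maruyama scheme with $m=m(N)$ steps ends at

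$$X^y(\theta)=r^my+\sum_{i=1}^m r^{m-i}\eta_i,\tag{3}$$

where the $\eta_i$ are i.i.d. $N(0,\Delta/m)$.

**(iii). (Simulated and averaged densities)** For each $N$, take $n=n(N)$ independent copies of $(\eta_1,\dots,\eta_m)$, independent of the observations. Through (3) they define copies $X^{y,(k)}(\theta)$ for all $y$ and $\theta$. The dependence between simulations for different $N$ is arbitrary. With $K$ the standard normal density and $h=h(N)>0$, set

$$\hat p^N_\theta(y,z)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{X^{y,(k)}(\theta)-z}{h}\Big),\qquad \bar p^N_\theta(y,z)=E\big[\hat p^N_\theta(y,z)\big].$$

**(iv). (Log-likelihoods)** Set $\ell_N(\theta)=\sum_{j=1}^N\ln p_\theta(Y_{j-1},Y_j)$. Define $\hat\ell_N$ and $\bar\ell_N$ in the same way from $\hat p^N_\theta$ and $\bar p^N_\theta$. The maximum likelihood estimator $\theta_N$ is the smallest maximizer of $\ell_N$ on $\Theta$.

**(v). (Bayesian estimators)** As in [4], the prior density $\rho$ is continuous and positive on $\Theta$. For $f\in C^1(\Theta)$, set

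$$E_N[f]=\frac{\int_\Theta f(\theta)\,e^{\ell_N(\theta)}\mu_\theta(Y_0)\rho(\theta)\,d\theta}{\int_\Theta e^{\ell_N(\theta)}\mu_\theta(Y_0)\rho(\theta)\,d\theta}.$$

Replacing $\ell_N$ by $\hat\ell_N$ gives $\hat E_N[f]$, which is written $\hat E^n_{N,m}[f]$ in [4].

### 2.2 General Theorem

**Assumption (B):** For almost every outcome there are constants $0<c\le C<\infty$ such that the following hold for all large $N$ and all $\theta\in\Theta$.

**(1). (Exact likelihood)** $\theta_N\to\theta_0$, and

$$cN(\theta-\theta_N)^2\le\ell_N(\theta_N)-\ell_N(\theta)\le CN(\theta-\theta_N)^2 .$$

**(2). (Discretization and smoothing error)** $|\bar\ell_N'(\theta)-\ell_N'(\theta)|\le C\sqrt N$.

**(3). (Monte Carlo error)** $|\hat\ell_N(\theta)-\bar\ell_N(\theta)|\le C$.

**Theorem 1.** *Suppose that Assumption (B) holds, and let $f\in C^1(\Theta)$. Then there are positive finite random variables $\Xi_1,\Xi_2$ such that almost surely, for all $N\ge1$,*

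$$|E_N[f]-f(\theta_N)|\le\frac{\Xi_1}{\sqrt N}\qquad\text{and}\qquad|\hat E_N[f]-f(\theta_N)|\le\frac{\Xi_2}{\sqrt N}.$$

*Proof.* Fix an outcome for which (B) holds, and write $u=\sqrt N(\theta-\theta_N)$. Let $\lambda_N$ be either $\ell_N$ or $\hat\ell_N$. By (B)(2) and (B)(3),

$$\big|(\lambda_N-\ell_N)(\theta)-(\lambda_N-\ell_N)(\theta_N)\big|\le C|u|+2C .$$

The corresponding posterior density is proportional to

$$w_N(\theta)=e^{\lambda_N(\theta)-\lambda_N(\theta_N)}\mu_\theta(Y_0)\rho(\theta).$$

The function $\ln(\mu_\theta(Y_0)\rho(\theta))$ is bounded on $\Theta$. So by (B)(1) there is $M<\infty$ such that, for large $N$,

$$e^{-Cu^2-M(1+|u|)}\le w_N(\theta)\le e^{-cu^2+M(1+|u|)} .$$

Since $\theta_N$ tends to an interior point, the range of $u$ contains $[-1,1]$ for large $N$. Use $|f(\theta)-f(\theta_N)|\le\|f'\|_\infty|u|/\sqrt N$ and change variables in both integrals. This gives

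$$\sqrt N\left|\frac{\int_\Theta fw_N\,d\theta}{\int_\Theta w_N\,d\theta}-f(\theta_N)\right|\le\|f'\|_\infty\,\frac{\int_{\mathbf R}|u|\,e^{-cu^2+M(1+|u|)}\,du}{\int_{-1}^1e^{-Cu^2-M(1+|u|)}\,du}.$$

The right side is finite and does not depend on $N$. The left side is finite for each of the finitely many remaining $N$. We take for $\Xi_i$ one plus the supremum over $N$ of the left side. □

## 3 The Ornstein-Uhlenbeck Process

We will use the formula

$$\partial_\theta\ln q(y,z;a,v)=\frac{a'\,y(z-ay)}{v}+\frac{v'}{2v}\Big(\frac{(z-ay)^2}{v}-1\Big),\tag{4}$$

which holds for any differentiable functions $a$ and $v>0$ of $\theta$.

### 3.1 The Euler-Maruyama Approximation and the Tuning Condition

By (3), $X^y(\theta)$ is normal with mean $a_my$ and variance $v_m$, where

$$a_m=r^m,\qquad v_m=\frac\Delta m\sum_{i=0}^{m-1}r^{2i}.$$

Averaging the kernel convolves this law with $N(0,h^2)$. Therefore

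$$\bar p^N_\theta(y,z)=q(y,z;a_m,v_m+h^2).\tag{5}$$

Let $n=\lceil C_1N^{\alpha_1}\rceil$ and $h=C_2N^{-\alpha_2}$, with $C_1,C_2>0$. The tuning in [4] involves two further constants. The first is a number $c_2>2/\alpha$; we need only $c_2>2/\theta_0$. The second is the constant $\varphi_2$ of hypothesis (H1) of [4]. With $\kappa=\varphi_2c_2/\Delta$, it is any positive number such that, for some $\varphi_1>0$ and all large $N$,

$$\bar p^N_\theta(y,z)\ge\varphi_1N^{-\kappa}\qquad\text{for }\theta\in\Theta\text{ and }|y|,|z|<\sqrt{c_2\ln N}.\tag{6}$$

Lemma 2 in the Appendix shows that every $\varphi_2\ge2+\beta\Delta$ is admissible. Our tuning condition is

$$m\ge\sqrt N,\qquad\alpha_2\ge\tfrac14,\qquad\alpha_1>4\alpha_2+3+2\kappa.\tag{T}$$

*Remark 1.* Theorem 3 of [4] assumes $m\ge\sqrt N$, $\alpha_2\ge\frac12$ and $\alpha_1>8\alpha_2+1+4\kappa$. These imply (T), because $8\alpha_2+1\ge4\alpha_2+3$ when $\alpha_2\ge\frac12$. The restriction $\beta<2$ of [4] is not needed here.

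### 3.2 About Assumption (B) (1)

**Proposition 1.** *Assumption (B)(1) holds for the OU process.*

*Proof.* The function $L_N=\ell_N/N$ is a linear combination of $1$ and the averages of $Y_{j-1}^2$, $Y_{j-1}Y_j$ and $Y_j^2$. The coefficients are smooth functions of $\theta$ which do not depend on $N$. By the ergodic theorem for these three averages, almost surely $L_N\to L$ in $C^2(\Theta)$, where

$$L=-\frac12\ln(2\pi v)-\frac{v_0}{2v}-\frac{(a-a_0)^2}{4\theta_0v}.$$

Since $x-1-\ln x\ge0$ and $|a'|\ge\Delta e^{-\beta\Delta}$, there is $c_0>0$ with

$$L(\theta_0)-L(\theta)=\frac12\Big(\frac{v_0}v-1-\ln\frac{v_0}v\Big)+\frac{(a-a_0)^2}{4\theta_0v}\ge c_0(\theta-\theta_0)^2.\tag{7}$$

It follows that $c_0(\theta_N-\theta_0)^2\le2\|L_N-L\|_\infty\to0$. Hence, for large $N$, the point $\theta_N$ is interior and $L_N'(\theta_N)=0$. Taylor's formula then gives

$$L_N(\theta_N)-L_N(\theta)=(\theta-\theta_N)^2J_N(\theta),\qquad J_N(\theta)=-\int_0^1(1-t)L_N''\big(\theta_N+t(\theta-\theta_N)\big)\,dt.$$

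The functions $J_N$ converge uniformly to the continuous function $J$ defined in the same way from $L$ and $\theta_0$. As $L(\theta_0)-L(\theta)=(\theta-\theta_0)^2J(\theta)$, the bound (7) shows that $J\ge c_0$. So $c_0/2\le J_N\le\|J\|_\infty+1$ for large $N$. □

To pass from $\theta_N$ to $\theta_0$ we need the Fisher information. Expanding (7) at $\theta_0$ gives

$$I:=-L''(\theta_0)=\frac{a'(\theta_0)^2}{2\theta_0v_0}+\frac{v'(\theta_0)^2}{2v_0^2}>0.$$

We also use the theorem of Stout [8]: if $(d_j)$ is a stationary ergodic sequence of martingale differences with $E[d_1^2]=\sigma^2\in(0,\infty)$, then

$$\limsup_{N\to\infty}\frac{d_1+\dots+d_N}{\sqrt{2N\ln\ln N}}=\sigma\qquad a.s.$$

**Proposition 2.** *The sequence $\sqrt N(\theta_N-\theta_0)$ is bounded in probability, and*

$$\limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\;|\theta_N-\theta_0|=\frac1{\sqrt I}\qquad a.s.$$

*Proof.* By (4), $\ell_N'(\theta_0)=\sum_{j=1}^Nd_j$, where

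$$d_j=\frac{a'(\theta_0)}{\sqrt{v_0}}\,Y_{j-1}\xi_j+\frac{v'(\theta_0)}{2v_0}(\xi_j^2-1).$$

Each $d_j$ is the same function of $(Y_{j-1},Y_j)$, so the sequence is stationary and ergodic. Since $\xi_j$ is independent of $Y_0,\dots,Y_{j-1}$, the $d_j$ are martingale differences with $E[d_j^2]=I$.

Almost surely, $L_N'(\theta_N)=0$ for large $N$, $\theta_N\to\theta_0$, and $L_N''\to L''$ uniformly. The mean value theorem therefore yields

$$\sum_{j=1}^Nd_j=N\big(I+o(1)\big)(\theta_N-\theta_0)\qquad a.s.$$

The left side has mean zero and variance $NI$, so Chebyshev's inequality gives the first claim. Stout's theorem for $(d_j)$ and $(-d_j)$ gives the second. □

### 3.3 Parameter Tuning for Assumption (B) (2) and (3)

In this section $N$ is so large that $m\ge2\beta\Delta$ and $h\le1$. The letter $C$ denotes deterministic constants which do not depend on $N,\theta,y,z$.

**Proposition 3.** *Under (T), Assumption (B)(2) holds.*

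*Proof.* The expression (4) is a polynomial of degree at most two in $(y,z)$. Its coefficients are smooth functions of $(a,a',v,v')$ on $\{v>0\}$. By (5), passing from $p_\theta$ to $\bar p^N_\theta$ replaces this quadruple by $(a_m,a_m',v_m+h^2,v_m')$.

By Lemma 1 in the Appendix, the two quadruples differ by at most $C(1/m+h^2)\le C/\sqrt N$. In particular, for large $N$ both lie in a fixed compact convex subset of $\{v>0\}$. Hence

$$\sup_{\theta\in\Theta}|\bar\ell_N'(\theta)-\ell_N'(\theta)|\le\frac C{\sqrt N}\sum_{j=1}^N(1+Y_{j-1}^2+Y_j^2).$$

By the ergodic theorem, the sum is almost surely $O(N)$. □

**Proposition 4.** *Under (T), $\sup_{\theta\in\Theta}|\hat\ell_N(\theta)-\bar\ell_N(\theta)|\to0$ almost surely. In particular, Assumption (B)(3) holds.*

*Proof.* Fix $y,z$ and put $e(\theta)=\hat p^N_\theta(y,z)-\bar p^N_\theta(y,z)$. As $0<r<1$, we have $|\partial_\theta r^i|\le\Delta$ for $0\le i\le m$. So (3) gives

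$$|\partial_\theta X^y(\theta)|\le\Delta\Big(|y|+\sum_{i=1}^m|\eta_i|\Big),\qquad E\big[|\partial_\theta X^y(\theta)|^2\big]\le\Delta^2(y^2+\Delta).$$

Note that $|K|,|K'|\le1$. The first bound then allows differentiation under the expectation that defines $\bar p^N_\theta$. Thus $e(\theta)$ and $e'(\theta)$ are both centered means of $n$ i.i.d. variables, and

$$E[e(\theta)^2]\le\frac1{nh^2},\qquad E[e'(\theta)^2]\le\frac{\Delta^2(y^2+\Delta)}{nh^4}.$$

From $\sup_\Theta e^2\le2e(\alpha)^2+2(\beta-\alpha)\int_\Theta e'(\theta)^2d\theta$ we obtain

$$E\Big[\sup_{\theta\in\Theta}e(\theta)^2\Big]\le\frac{C(1+y^2)}{nh^4}.\tag{8}$$

Now set

$$D_N=\sum_{j=1}^N\sup_{\theta\in\Theta}\big|\hat p^N_\theta-\bar p^N_\theta\big|(Y_{j-1},Y_j).$$

The simulations are independent of the observations, so (8) applies conditionally on the observations. By the Cauchy-Schwarz inequality, $E[D_N^2]\le CN^2/(nh^4)$. Therefore

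$$E\big[(N^\kappa D_N)^2\big]\le CN^{2\kappa+2+4\alpha_2-\alpha_1}.$$

The exponent is less than $-1$ by (T). So $\sum_N(N^\kappa D_N)^2<\infty$ almost surely, and hence $N^\kappa D_N\to0$ almost surely.

Next, each $Y_j$ has the law $N(0,1/(2\theta_0))$, so

$$P\Big(\max_{0\le j\le N}|Y_j|\ge\sqrt{c_2\ln N}\Big)\le2(N+1)N^{-\theta_0c_2}.$$

This is summable because $\theta_0c_2>2$. By the Borel-Cantelli lemma, almost surely for all large $N$, the bound (6) applies to every pair $(Y_{j-1},Y_j)$ with $j\le N$. Then

$$\sup_{\theta\in\Theta}\sum_{j=1}^N\left|\frac{\hat p^N_\theta(Y_{j-1},Y_j)}{\bar p^N_\theta(Y_{j-1},Y_j)}-1\right|\le\frac{N^\kappa D_N}{\varphi_1}\longrightarrow0.$$

The inequality $|\ln x|\le2|x-1|$, valid for $|x-1|\le\frac12$, finishes the proof. □

We can now state the main result.

**Theorem 2.** *In the framework of Section 2.1, choose the constants as in Section 3.1 and assume (T). This covers the hypotheses of Theorem 3 of [4]. Let $f\in C^1(\Theta)$, and let $G_N$ denote either $E_N[f]$ or $\hat E_N[f]$.*

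**(i).** *There are positive finite random variables $\Xi_1,\Xi_2$ such that almost surely, for all $N\ge1$,*

$$|E_N[f]-f(\theta_N)|\le\frac{\Xi_1}{\sqrt N},\qquad|\hat E_N[f]-f(\theta_N)|\le\frac{\Xi_2}{\sqrt N},\qquad|E_N[f]-\hat E_N[f]|\le\frac{\Xi_1+\Xi_2}{\sqrt N}.$$

**(ii).** *The sequence $\sqrt N\,|G_N-f(\theta_0)|$ is bounded in probability.*

**(iii).** *Almost surely, $G_N\to f(\theta_0)$ and*

$$\limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\;|G_N-f(\theta_0)|=\frac{|f'(\theta_0)|}{\sqrt I}.$$

*Proof.* Propositions 1, 3 and 4 give Assumption (B). So (i) follows from Theorem 1 and the triangle inequality. By (i) and the differentiability of $f$,

$$G_N-f(\theta_0)=\big(f'(\theta_0)+o(1)\big)(\theta_N-\theta_0)+O(N^{-1/2})\qquad a.s.$$

Proposition 2 now gives (ii) and (iii). □

*Remark 2.* **(i).** If $f'(\theta_0)\neq0$, then Theorem 2 (iii) shows that $\sup_N\sqrt N\,|G_N-f(\theta_0)|=\infty$ almost surely. Thus neither inequality in (1) can hold with a finite random variable that does not depend on $N$. Since $E_N[f]$ involves no simulation, a different tuning cannot repair the statement.

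**(ii).** If $f\in C^2(\Theta)$ and $f'(\theta_0)=0$, then Proposition 2 gives $|f(\theta_N)-f(\theta_0)|=O(\ln\ln N/N)$ almost surely, and (1) follows from Theorem 2 (i). So, under (T) and for $f\in C^2(\Theta)$, the literal form of (1) holds if and only if $f'(\theta_0)=0$.

## 4 Appendix

### 4.1 Study of the functions $a_m$ and $v_m$

**Lemma 1.** *There is a constant $C=C(\alpha,\beta,\Delta)$ such that, for $m\ge2\beta\Delta$,*

$$\|a_m-a\|_{C^1(\Theta)}+\|v_m-v\|_{C^1(\Theta)}\le\frac Cm.$$

*Proof.* We have $|\ln(1-x)+x|\le x^2$ on $[0,\frac12]$, so $|m\ln r+\theta\Delta|\le(\beta\Delta)^2/m$. The exponential is 1-Lipschitz on $(-\infty,0]$, hence $|a_m-a|\le(\beta\Delta)^2/m$. For the derivatives, note that $a_m'=-\Delta a_m/r$, $a'=-\Delta a$ and $0\le1/r-1\le2\beta\Delta/m$. These give $|a_m'-a'|\le C/m$.

Summing the geometric series, we find

$$v_m=\frac{1-a_m^2}{2\theta}\Big(1-\frac{\theta\Delta}{2m}\Big)^{-1}.$$

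In $C^1(\Theta)$, the first factor is $v+O(1/m)$ and the second is $1+O(1/m)$. □

**Lemma 2.** *Suppose that $m\to\infty$ and $h\to0$ as $N\to\infty$. Then (6) holds for every $c_2>0$ and every $\varphi_2\ge2+\beta\Delta$.*

*Proof.* By Lemma 1, uniformly on $\Theta$,

$$\frac{(1+a_m)^2}{2(v_m+h^2)}\longrightarrow\frac{(1+a)^2}{2v}=\theta+\frac{2\theta}{e^{\theta\Delta}-1}<\beta+\frac2\Delta\le\frac{\varphi_2}\Delta.$$

As $\Theta$ is compact, for large $N$ the left side is at most $\varphi_2/\Delta$ on all of $\Theta$. For large $N$ we also have $a_m>0$ and $v_m+h^2\le1/\alpha$. If $|y|,|z|<\sqrt{c_2\ln N}$, then $(z-a_my)^2\le(1+a_m)^2c_2\ln N$. So (5) gives (6) with $\varphi_1=\sqrt{\alpha/(2\pi)}$. □

In particular, Lemma 2 covers the value $\varphi_2=6\beta/\alpha$, which [4] proposes when $2\alpha\Delta\le\ln2$.
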